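# Representation and Invariance in Reinforcement Learning with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexander and Pedersen introduced transformations between reinforcement learning (RL) frameworks. They compared four deterministic and stochastic frameworks sharing one action set and one finite set of percepts with integer rewards, and asked what happens with rational rewards. We decide the existence of transformations for arbitrary real rewards, even when the two frameworks have different actions, percepts and rewards. Three of the seven impossibility claims in their main theorem turn out to be false as stated. We consider two stronger notions of transformation, each of which restores those claims, and give complete classifications for each notion and for their conjunction. If distinguishable agents must remain distinguishable, the frameworks with countably many percepts fall into exactly four classes. If rankings of environments must also be preserved, the answer depends on the sets of total rewards, compared by increasing maps for deterministic source agents and by affine maps for stochastic ones.

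## 1 Introduction

*Which rules of reinforcement learning are only conventions?* To formalize RL, one chooses a set of **actions** for the agent, a set of **percepts** for the environment, and a numerical **reward** for each percept. One also decides whether either party may randomize. We would like to know which of these choices affect how agents compare with one another.

Alexander and Pedersen [3] made this question precise by defining transformations between RL frameworks. Their main theorem concerns the four frameworks obtained by making agents and environments deterministic or stochastic, with fixed finite sets of actions and percepts and with integer rewards. It asserts that transformations exist for exactly five of the twelve ordered pairs. They leave open whether this holds for rational rewards. They also ask whether frameworks with reward sets $\{0,1\}$, $\{-1,0,1\}$, $\mathbb N$, $\mathbb Q$ and $\mathbb R$ are equivalent.

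We answer both questions. A correction is needed first: under the definition in [3], transformations exist for eight of the twelve pairs. One of the impossibility proofs there assumes that a transformation preserves each agent's ranking of environments, which the definition does not require. We call transformations with that property *two-sided*. We also study *lossless* transformations, which never merge distinguishable agents.

Theorem 1 gives necessary and sufficient conditions for a transformation to exist, for a lossless one, for a two-sided one, and for one that is both. The frameworks may have different finite action sets, different percept sets of any size, and different real rewards. In particular, the five-arrow diagram of [3] is correct for lossless transformations whatever the rewards. For two-sided transformations and countably many rewards, it is correct exactly when $0$ is an isolated reward.

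The closest earlier work is [3], and we know of no later treatment of its questions. Majeed and Hutter [6] reduce large action sets to binary ones for purposes of planning. Subramani et al. [10] compare ways of specifying objectives by the policy orderings they can express. Neither considers the transformations studied here.

## 2 Preliminaries

The following notions are due to [3].

**Definition 1.** An **RL framework** is a triple $(A,E,V)$, consisting of a set of **agents**, a set of **environments**, and a function giving a real **value** $V^\pi_\mu$ to each $\pi\in A$ and $\mu\in E$.

We use the letter $V$ in every framework.

**Definition 2.** A **transformation** from $\mathscr G$ to $\mathscr H$ assigns an agent $\pi^*$ of $\mathscr H$ to each agent $\pi$ of $\mathscr G$, and an environment $\mu_*$ of $\mathscr G$ to each environment $\mu$ of $\mathscr H$, subject to three conditions.

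1. (Faithfulness) $V^{\pi^*}_\mu<V^{\rho^*}_\mu$ iff $V^\pi_{\mu_*}<V^\rho_{\mu_*}$, for all $\pi,\rho,\mu$.
2. (Nontriviality 1) $V^{\pi^*}_\mu<V^{\rho^*}_\mu$ for some $\pi,\rho,\mu$.
3. (Nontriviality 2) $V^{\pi^*}_\mu<V^{\pi^*}_\nu$ for some $\pi,\mu,\nu$.

Sending agents forward and environments backward is also the pattern of morphisms of Chu spaces, or Cartesian frames [5]. The next example shows how little a transformation needs to retain.

**Example 1.** Let $\mathscr G$ have deterministic agents and environments, and let $\mathscr H$ have stochastic ones, as formalized in Section 4. Fix distinct actions $y^0,y^1$ and a percept $x^0$ of reward $0$. Let $\pi^*$ always play $y^1$ if $\pi$ answers the initial percept $x^0$ with $y^1$. Otherwise let $\pi^*$ always play $y^0$.

An environment $\mu$ of $\mathscr H$ can rank these two constant agents in only three ways. Each ranking is reproduced by a deterministic $\mu_*$ which shows $x^0$, pays $0$ or $1$ according to the answer, and pays nothing afterwards. Both nontriviality conditions hold, since $\mu$ may reward the first action $y^1$ or may pay nothing. So this is a transformation, contrary to [3, Theorem 3].

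## 3 Preserving distinctions between agents and rankings of environments

Following Alexander [1], an ultrafilter $\mathcal U$ on the environments compares intelligence by the rule that $\pi\le_{\mathcal U}\rho$ iff $\{\mu:V^\pi_\mu\le V^\rho_\mu\}\in\mathcal U$. Every transformation pulls such a comparison back to a comparison of the same kind [3, Theorem 1]. In Example 1, however, each resulting comparison has at most two levels of intelligence.

Write $\pi\equiv\rho$ if $V^\pi_\mu=V^\rho_\mu$ for every environment $\mu$ of the framework. Since principal ultrafilters are allowed, this says that $\pi$ and $\rho$ tie under every ultrafilter. By Faithfulness, $\pi\equiv\rho$ implies $\pi^*\equiv\rho^*$.

**Definition 3.** A transformation is

- **lossless** if $\pi^*\equiv\rho^*$ implies $\pi\equiv\rho$;
- **two-sided** if, for all $\pi,\mu,\nu$, we have $V^{\pi^*}_\mu<V^{\pi^*}_\nu$ iff $V^\pi_{\mu_*}<V^\pi_{\nu_*}$.

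**Remark 1.** The proof of [3, Theorem 3] takes an inequality between the values of $\pi^*$ in two mixtures of environments, and infers an inequality between the values of $\pi$ in their images. Two-sidedness justifies this step, but Faithfulness does not.

## 4 Concrete results

A **signature** consists of a finite set $\mathcal A$ of at least two actions, a disjoint set $\mathcal E$ of percepts, and a reward function $R:\mathcal E\to\mathbb R$. As in [3], the range of $R$ must contain $0$ and $1$. In each signature, fix distinct actions $y^0,y^1$ and percepts $x^0,x^1$ with $R(x^i)=i$. We include $0$ in $\mathbb N$.

A **history** is a finite, possibly empty, alternating sequence $x_1y_1x_2\cdots$ of percepts and actions. It is an **agent history** if it ends with a percept, and an **environment history** otherwise. Let $I$ be the set of nonempty environment histories. For a history or a word of percepts $h$, let $R(h)$ be the sum of its rewards. A history counts as an extension of itself.

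A **stochastic agent** assigns a rational-valued probability mass function on $\mathcal A$ to each agent history. A **stochastic environment** assigns one on $\mathcal E$ to each environment history; such a function has countable support. The **deterministic** agents and environments are those which use only point masses.

Let $P^\pi(h)$ be the product of the probabilities that $\pi$ gives to the successive actions of $h$. Define $P_\mu(h)$ in the same way from the percepts. This notation is from [4]; in game theory, $P^\pi$ is called a realization plan [9].

**Definition 4 (Standard frameworks).** Put
$$V^\pi_{\mu,n}=\sum_{|h|=2n}P^\pi(h)P_\mu(h)R(h),\qquad V^\pi_\mu=\lim_{n\to\infty}V^\pi_{\mu,n}.$$
Call $\mu$ **well-behaved** if $\sum_{|h|=2n}P_\mu(h)|R(h)|<\infty$ for each $n$, and $V^\pi_\mu$ exists in $\mathbb R$ for every stochastic agent $\pi$. For $a,e\in\{\mathrm{det},\mathrm{rnd}\}$, the **standard framework** $\mathscr F^a_e$ over a signature consists of all agents of type $a$ and all well-behaved environments of type $e$. Here $\mathrm{rnd}$ means stochastic.

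The restriction to well-behaved environments comes from [2]. The summability condition is automatic for finite $\mathcal E$. So for finite $\mathcal E$ and integer rewards, these are the frameworks of [3].

**Definition 5 (Returns).** The **return set** $S_{\mathscr F}$ of a standard framework is the set of values $V^\pi_\mu$ with $\pi$ deterministic and $\mu$ an environment of $\mathscr F$.

Return sets can be read off from the rewards.

**Lemma 1.** If $\mathscr F$ has deterministic environments and $0$ is isolated in $R(\mathcal E)$, then $S_{\mathscr F}$ is the set of finite sums of rewards. In all other cases, $S_{\mathscr F}=\mathbb R$ if some reward is negative, and $S_{\mathscr F}=[0,\infty)$ if none is.

For each $s\in S_{\mathscr F}$, there is an environment $\mathrm{Pay}(s)$ of $\mathscr F$ whose output depends only on the time and whose value is $s$ for every agent. If $\mathscr F$ has stochastic environments, we can arrange that its partial values lie between $0$ and $s$, and that it uses only $x^0$, $x^1$ and at most one further percept, fixed independently of $s$.

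*Proof.* Suppose environments are deterministic. Then $S_{\mathscr F}$ is the set of sums of convergent series of rewards, and any such series can be emitted regardless of the actions. If $0$ is isolated, the terms of a convergent series are eventually zero.

If positive rewards accumulate at $0$, every $s\ge0$ is such a sum. At stage $j$, choose a positive reward below $2^{-j}$ and add as many copies as fit without exceeding $s$. Similarly, if negative rewards accumulate at $0$, every $s\le0$ is such a sum. In either case, adding finitely many copies of a reward of the opposite sign gives all of $\mathbb R$.

Suppose environments are stochastic. For $s\ge0$ let $x=x^1$. For $s<0$ let $x$ be a fixed percept of negative reward, if one exists. Write $s/R(x)=\sum_n q_n$ with $q_n\in[0,1]\cap\mathbb Q$. At time $n$, emit $x$ with probability $q_n$ and $x^0$ otherwise.

Finally, negative returns are impossible without negative rewards. ∎

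In particular, every return set contains all rewards and is closed under addition.

**Definition 6.** For standard frameworks $\mathscr G,\mathscr H$, a **return embedding** is a strictly increasing map $\varphi:S_{\mathscr H}\to S_{\mathscr G}$. It is **affine** if $\varphi(s)=\gamma s+\beta$ for constants $\gamma>0$ and $\beta$; we then extend it to $\mathbb R$ by this formula. It is **cofinal** if for every history $h$ of $\mathscr G$ there is a history $g$ of $\mathscr H$ with
$$\varphi\big(R(g)+S_{\mathscr H}\big)\subseteq R(h)+S_{\mathscr G}.$$

Cofinality arises because a deterministic environment must pay $R(h)$ in full before it can see what an agent does after $h$. We can now state our main result.

**Theorem 1.** Let $\mathscr G$ and $\mathscr H$ be standard frameworks over any two signatures. Consider these conditions:

- **(A)** If $\mathscr G$ has stochastic agents, so does $\mathscr H$.
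- **(E)** If $\mathscr H$ has stochastic environments, so does $\mathscr G$.
- **(C)** $|\mathcal E_{\mathscr G}|\le\max(|\mathcal E_{\mathscr H}|,\aleph_0)$.

Then the following hold for transformations from $\mathscr G$ to $\mathscr H$.

1. A transformation exists iff (A) holds.
2. A lossless transformation exists iff (A), (E) and (C) hold.
3. A two-sided transformation exists iff (A) holds and there is a return embedding, required to be affine if $\mathscr G$ has stochastic agents.
4. A lossless two-sided transformation exists iff (A), (E) and (C) hold and there is a return embedding which is
   - affine, if $\mathscr G$ has stochastic agents or $\mathscr H$ has stochastic environments; and
   - cofinal, if $\mathscr G$ has deterministic environments.

$$\begin{array}{ccccc}
&&\mathscr F^{\mathrm{det}}_{\mathrm{rnd}}&&\\
&\swarrow&&\searrow&\\
\mathscr F^{\mathrm{det}}_{\mathrm{det}}&&\Big\downarrow&&\mathscr F^{\mathrm{rnd}}_{\mathrm{rnd}}\\
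&\searrow&&\swarrow&\\
&&\mathscr F^{\mathrm{rnd}}_{\mathrm{det}}&&
\end{array}$$

**Fig. 1.** The five pairs of distinct types satisfying (A) and (E). These are the arrows constructed in [3, Proposition 1]. (The formula in the statement of [3, Theorem 2] interchanges the top and bottom frameworks.)

The first corollary corrects [3, Theorem 2] and settles the question about rational rewards.

**Corollary 1.** Fix any signature, and consider the twelve ordered pairs of distinct standard frameworks over it.

1. Transformations exist for exactly eight pairs: those in Figure 1, together with
$$\mathscr F^{\mathrm{det}}_{\mathrm{det}}\to\mathscr F^{\mathrm{det}}_{\mathrm{rnd}},\qquad
\mathscr F^{\mathrm{det}}_{\mathrm{det}}\to\mathscr F^{\mathrm{rnd}}_{\mathrm{rnd}},\qquad
\mathscr F^{\mathrm{rnd}}_{\mathrm{det}}\to\mathscr F^{\mathrm{rnd}}_{\mathrm{rnd}}.$$
2. Lossless transformations exist for exactly the pairs in Figure 1. The same holds for lossless two-sided transformations.
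3. Suppose $R(\mathcal E)$ is countable. If $0$ is isolated in $R(\mathcal E)$, two-sided transformations exist for exactly the pairs in Figure 1. Otherwise they exist for exactly the eight pairs above.

*Proof.* The eight pairs are those satisfying (A), and the three extra pairs violate (E). Along each arrow of Figure 1, the inclusion $S_{\mathscr H}\subseteq S_{\mathscr G}$ is an affine cofinal return embedding.

For the extra pairs, Lemma 1 gives $S_{\mathscr G}=S_{\mathscr H}$ when $0$ is not isolated. When $0$ is isolated and $R(\mathcal E)$ is countable, $S_{\mathscr G}$ is countable and $S_{\mathscr H}$ is not, so no return embedding exists. ∎

Thus the two-sided diagram is Figure 1 for every finite set of real rewards, but it gains three arrows when all rational rewards are available.

The second corollary answers the question about reward sets. Call two frameworks **equivalent**, for a given kind of transformation, if such transformations exist in both directions.

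**Corollary 2.** Fix the agent type and the environment type. Consider signatures whose percepts are observation–reward pairs, with a finite nonempty set of observations and with reward set one of
$$B=\{0,1\},\quad \mathbb N,\quad D=\{-1,0,1\},\quad \mathbb Z,\quad \mathbb Q,\quad \mathbb R.$$
Whatever the action and observation sets, the equivalence classes are as follows.

| Transformations | Frameworks | Classes |
|---|---|---|
| unrestricted | any type | one class |
| lossless | any type | $\{B,\mathbb N,D,\mathbb Z,\mathbb Q\}$, $\{\mathbb R\}$ |
| two-sided | $\mathscr F^{a}_{\mathrm{det}}$ | $\{B,\mathbb N\}$, $\{D,\mathbb Z\}$, $\{\mathbb Q,\mathbb R\}$ |
| two-sided | $\mathscr F^{\mathrm{det}}_{\mathrm{rnd}}$ | one class |
| two-sided | $\mathscr F^{\mathrm{rnd}}_{\mathrm{rnd}}$ | $\{B,\mathbb N\}$, $\{D,\mathbb Z,\mathbb Q,\mathbb R\}$ |
| lossless two-sided | $\mathscr F^{a}_{\mathrm{det}}$ | $\{B,\mathbb N\}$, $\{D,\mathbb Z\}$, $\{\mathbb Q\}$, $\{\mathbb R\}$ |
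| lossless two-sided | $\mathscr F^{a}_{\mathrm{rnd}}$ | $\{B,\mathbb N\}$, $\{D,\mathbb Z,\mathbb Q\}$, $\{\mathbb R\}$ |

*Proof.* Condition (C) separates $\mathbb R$ from the other reward sets.

With deterministic environments, the six return sets are $\mathbb N,\mathbb N,\mathbb Z,\mathbb Z,\mathbb R,\mathbb R$. There is no strictly increasing map from $\mathbb Z$ to $\mathbb N$, or from $\mathbb R$ to a countable set. The identity is cofinal when the two signatures have the same finite sums of rewards.

With stochastic environments, the return set is $[0,\infty)$ for $B$ and $\mathbb N$, and $\mathbb R$ otherwise. There is a strictly increasing map from $\mathbb R$ to $[0,\infty)$, but no affine one. Now apply Theorem 1. ∎

### 4.1 Proof of Theorem 1: positive parts

We first build the environments we need. For $h\in I$ and $u,v\in S_{\mathscr F}$, the **test** $T(h,u,v)$ emits the percepts of $h$, whatever the agent does. It then runs $\mathrm{Pay}(u)$ if all the actions were those of $h$, and $\mathrm{Pay}(v)$ otherwise. It is an environment of $\mathscr F$, and
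$$V^\pi_{T(h,u,v)}=R(h)+uP^\pi(h)+v\big(1-P^\pi(h)\big).\tag{1}$$
It follows that in every standard framework,
$$\pi\equiv\rho\quad\text{iff}\quad P^\pi(h)=P^\rho(h)\text{ for all }h\in I.\tag{2}$$

A stochastic environment can combine countably many tests. We use the familiar device of stopping at a random time and dividing by the probability of stopping there (compare [8]). Some care is needed to keep the probabilities rational.

**Lemma 2 (Realization).** Let $\mathscr F$ have stochastic environments. Let $c$ and $(c_h)_{h\in I}$ be reals with $\sum_h|c_h|<\infty$, and put $c'=c+\sum_h\min(c_h,0)$. If $c'>0$ or some reward is negative, then $\mathscr F$ has an environment $\nu$ with
$$V^\pi_\nu=c+\sum_h c_hP^\pi(h)\quad\text{for all }\pi.$$

*Proof.* The number $1-P^\pi(h)$ is the sum of $P^\pi(g)$ over the finitely many other $g\in I$ with the same percepts as $h$. Using this when $c_h<0$, rewrite the desired value as
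$$c'+\sum_g b_gP^\pi(g),$$
where $b_g\ge0$ and $\sum_g b_gP^\pi(g)\le\sum_h|c_h|$.

Let $X$ consist of $x^0$ and the percepts occurring in histories $h$ with $c_h\ne0$. It is countable. Given $\varepsilon>0$, list $X\setminus\{x^0\}$ as $\xi_1,\xi_2,\ldots$. Choose rationals $1>t_1>t_2>\cdots$ tending to $0$ with $t_j|R(\xi_j)|\le\varepsilon2^{-j}$. Give $\xi_j$ the mass $t_j-t_{j+1}$, and give the remaining mass to $x^0$. This is a rational distribution $\lambda$ with support $X$ and $\sum_x\lambda(x)|R(x)|\le\varepsilon$. Put $r=\sum_x\lambda(x)R(x)$. By Lemma 1, we can choose $\varepsilon$ so that $s_0=c'-2r$ belongs to $S_{\mathscr F}$.

For $g=x_1y_1\cdots x_ky_k$ with percepts in $X$, let $q_g=2^{-k}\lambda(x_1)\cdots\lambda(x_k)$. Consider the following procedure. Draw $K\ge1$ with $\Pr(K=k)=2^{-k}$, and emit $K$ independent percepts with law $\lambda$. If the history after the $K$th action is $g$, run $\mathrm{Pay}(s_0+b_g/q_g)$.

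For fixed actions, the probability of any $n$ initial percepts is a finite sum of rationals: one term for each of $K=1,\ldots,n-1$, and one for $K\ge n$. Ratios of these probabilities define a rational-valued environment $\nu$ with the same law as the procedure. Where the denominator vanishes, let $\nu$ emit $x^0$. The summability condition of Definition 4 holds because $R$ is $\lambda$-integrable, the payments use at most three percepts, and $\mathcal A$ is finite.

Since $K$ has mean $2$, the expected reward from the first phase tends to $2r$. The second phase starts at $g$ with probability $q_gP^\pi(g)$. These probabilities sum to $1$, and the corresponding partial payments have absolute expected value at most $|s_0|+b_g/q_g$. By dominated convergence, the expected reward from the second phase tends to $s_0+\sum_g b_gP^\pi(g)$. So $\nu$ is well-behaved and has the required values. ∎

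We also need to know that certain values have absolutely summable expansions. We use the Hahn–Schur theorem (see [11]): *if $u_n\in\ell^1(\mathbb N)$, and $\sum_{i\in B}u_n(i)$ has a finite limit for every $B\subseteq\mathbb N$, then $(u_n)$ converges in the norm of $\ell^1$.*

**Lemma 3 (Additivity).** Let $(f_i)_{i\in J}$ be real functions on histories with pairwise disjoint supports. Suppose agents $(\pi_B)_{B\subseteq J}$ satisfy $P^{\pi_B}=P^{\pi_\emptyset}+\sum_{i\in B}f_i$. Let $\mu$ be well-behaved, and put $c_i=V^{\pi_{\{i\}}}_\mu-V^{\pi_\emptyset}_\mu$. Then $\sum_i|c_i|<\infty$, and
$$V^\sigma_\mu=V^{\pi_\emptyset}_\mu+\sum_i z_ic_i$$
for every agent $\sigma$ with $P^\sigma=P^{\pi_\emptyset}+\sum_i z_if_i$ and $z\in[0,1]^J$.

*Proof.* Put $u_n(i)=\sum_{|h|=2n}f_i(h)P_\mu(h)R(h)$. The supports are disjoint and $|f_i|\le1$, so $u_n\in\ell^1(J)$. All the $u_n$ are therefore supported on one countable set. For each $B$, the sums
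$$\sum_{i\in B}u_n(i)=V^{\pi_B}_{\mu,n}-V^{\pi_\emptyset}_{\mu,n}$$
converge. By the Hahn–Schur theorem, $u_n$ converges in norm, necessarily to $(c_i)$. Now take limits in $V^\sigma_{\mu,n}=V^{\pi_\emptyset}_{\mu,n}+\sum_i z_iu_n(i)$. ∎

**Proposition 1 (Positive parts of Theorem 1).** In each part of Theorem 1, the stated conditions are sufficient.

*Proof.* Nontriviality 2 always holds, by comparing $\mathrm{Pay}(0)$ with $\mathrm{Pay}(1)$. Our agent maps will send deterministic agents to deterministic agents, so by (A) they take values in $\mathscr H$.

**(Part 1)** Let $h_0=x^0y^1$ and $p(\pi)=P^\pi(h_0)$. On its first turn, $\pi^*$ plays $y^1$ with probability $p(\pi)$ and $y^0$ otherwise. Afterwards it always plays $y^0$. For each $\mu$ there are $u,v\in S_{\mathscr H}$ with
$$V^{\pi^*}_\mu=p(\pi)u+(1-p(\pi))v.$$
Let $\mu_*$ be $T(h_0,1,0)$, $T(h_0,0,1)$ or $\mathrm{Pay}(0)$, according as $u>v$, $u<v$ or $u=v$. Faithfulness follows from (1). The test $T(x^0y^1,1,0)$ of $\mathscr H$ gives Nontriviality 1.

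**(Part 3)** Keep this agent map, and let $\mu_*=T(h_0,\varphi(u),\varphi(v))$, where $\varphi$ is the given return embedding. Either $p$ takes only the values $0$ and $1$, or $\varphi$ is affine. In both cases,
$$V^\pi_{\mu_*}=\varphi\big(V^{\pi^*}_\mu\big)\quad\text{for all }\pi,\mu.\tag{3}$$
This identity implies Faithfulness and two-sidedness.

**(Part 2)** We make $\pi^*$ answer one question about $\pi$. By (C), there are nonempty words $w_h$ over $\mathcal E_{\mathscr H}$, indexed by $h\in I_{\mathscr G}$, none a prefix of another. If $\mathcal E_{\mathscr H}$ is infinite, use distinct single percepts. If it is finite, then $I_{\mathscr G}$ is countable, and we use the words $(x^0)^kx^1$.

For $z\in([0,1]\cap\mathbb Q)^{I_{\mathscr G}}$, define an agent $\tau_z$ as follows. When the percepts so far spell exactly $w_h$, it plays $y^1$ with probability $z_h$ and $y^0$ otherwise. At all other times it plays $y^0$. Put
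$$\pi^*=\tau_z,\qquad\text{where }z_h=P^\pi(h).$$
The history with percepts $w_h$ and actions $y^0,\ldots,y^0,y^1$ has $P^{\pi^*}$-value $P^\pi(h)$. By (2), the agent map is lossless. Nontriviality 1 follows.

The percepts of a history begin with at most one $w_h$. Hence $P^{\tau_z}=P^{\tau_0}+\sum_h z_hf_h$ for functions $f_h$ with disjoint supports. Lemma 3, applied to the agents $\tau_z$ with $z$ an indicator function, gives for each $\mu$ an expansion
$$V^{\tau_z}_\mu=c+\sum_h c_hz_h,\qquad \sum_h|c_h|<\infty.\tag{4}$$
If $\mathscr G$ has stochastic environments, Lemma 2 provides $\mu_*$ with $V^\pi_{\mu_*}=V^{\pi^*}_\mu+M$, for a sufficiently large constant $M$ depending on $\mu$.

If $\mathscr G$ has deterministic environments, then so does $\mathscr H$, by (E). Whenever $\mathscr H$ has deterministic environments, (4) simplifies. Consider the percepts that $\mu$ emits against the agent which always plays $y^0$. If they begin with no $w_h$, then $V^{\tau_z}_\mu$ is a constant in $S_{\mathscr H}$. If they begin with $w_h$, then
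$$V^{\tau_z}_\mu=z_hu+(1-z_h)v,\qquad u,v\in R(w_h)+S_{\mathscr H}.\tag{5}$$
So we can choose $\mu_*$ among $T(h,1,0)$, $T(h,0,1)$ and $\mathrm{Pay}(0)$, as in Part 1.

**(Part 4)** Use the agent map of Part 2. It suffices to arrange (3).

Suppose $\mathscr G$ has deterministic environments, so that $\mathscr H$ does too. For each $h$, append to $w_h$ the percepts of the history $g$ supplied by cofinality. Still no word is a prefix of another. Since $S_{\mathscr H}$ is closed under addition, we now have
$$\varphi\big(R(w_h)+S_{\mathscr H}\big)\subseteq R(h)+S_{\mathscr G}.$$
If $\mu$ emits no $w_h$ and has constant value $u$, put $\mu_*=\mathrm{Pay}(\varphi(u))$. In case (5), put
$$\mu_*=T\big(h,\ \varphi(u)-R(h),\ \varphi(v)-R(h)\big).$$
Then (3) follows as in Part 3.

Suppose instead that $\mathscr G$ has stochastic environments. Replace $\varphi$ by $\varphi+1$. We claim that
$$\varphi(V^{\tau_z}_\mu)=d+\sum_h d_hz_h,\qquad\sum_h|d_h|<\infty,$$
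for suitable coefficients, both for all $\{0,1\}$-valued $z$ and for all $z$ arising from agents of $\mathscr G$. If $\varphi$ is affine, this follows from (4). Otherwise $\mathscr G$ has deterministic agents and $\mathscr H$ has deterministic environments. Then only $\{0,1\}$-valued $z$ are involved, and the left side depends on at most one coordinate, which proves the claim.

If $\mathscr G$ has no negative reward, take $z$ to be the indicator of $\{h:d_h<0\}$. This gives $d+\sum_h\min(d_h,0)=\varphi(V^{\tau_z}_\mu)\ge1$. So Lemma 2 applies whether or not there is a negative reward, and yields $\mu_*$ satisfying (3). ∎

### 4.2 Proof of Theorem 1: negative parts

We use the mixtures of Alexander, Quarel, Du and Hutter [4]. Given agents $\pi,\rho$, put $Q=(P^\pi+P^\rho)/2$. Their **even mixture** $\sigma$ has $\sigma(y|h)=Q(hy)/Q(h)$, and plays $y^0$ when $Q(h)=0$. Induction on length gives $P^\sigma=Q$. Hence
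$$2V^\sigma_\mu=V^\pi_\mu+V^\rho_\mu\quad\text{for all well-behaved }\mu.\tag{6}$$

The next argument adapts the use of mixtures in [3, Theorem 4]. Choosing a test as the environment removes the need for integer rewards.

**Proposition 2.** If there is a transformation from $\mathscr G$ to $\mathscr H$, then (A) holds.

*Proof.* Suppose $\mathscr G$ has stochastic agents and $\mathscr H$ has deterministic ones. By Nontriviality 1 and (2), some test $\mu=T(h,1,0)$ gives different values to some $\pi^*$ and $\rho^*$. By Faithfulness and (6), the agents $\pi$, $\rho$ and their even mixture have three distinct values in $\mu_*$. Their images must have three distinct values in $\mu$. But by (1), deterministic agents obtain only $R(h)$ and $R(h)+1$. ∎

For (E) we prove a stronger statement, which shows that the loss of information in Example 1 cannot be avoided.

**Lemma 4 (Separation).** Given finitely many pairs of agents $\pi_j\not\equiv\rho_j$, there is a finite sum $L(\sigma)=\sum_i c_iP^\sigma(h_i)$ with $L(\pi_j)\ne L(\rho_j)$ for all $j$. If the framework has stochastic environments, a single environment separates all the pairs.

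*Proof.* By (2), choose $h_j\in I$ with $P^{\pi_j}(h_j)\ne P^{\rho_j}(h_j)$. Each equation $L(\pi_j)=L(\rho_j)$ defines a proper subspace of the coefficient vectors. Choose a vector outside their union. By Lemma 2, $L$ plus a large constant is the value function of a stochastic environment. ∎

**Theorem 2.** Suppose $\mathscr G$ has deterministic environments and $\mathscr H$ has stochastic environments. For every transformation from $\mathscr G$ to $\mathscr H$, there is a single deterministic environment $\nu$ over the signature of $\mathscr G$, not necessarily well-behaved, with the following property. If $\pi$ and $\rho$ agree at all agent histories $h$ with $P_\nu(h)=1$, then $\pi^*\equiv\rho^*$.

*Proof.* Call an agent history $h$ **relevant** if some two agents of $\mathscr G$ differ only at extensions of $h$ and have inequivalent images.

Let $h,h'$ be relevant. By Lemma 4, one environment $\mu$ separates the images of both witnessing pairs. By Faithfulness, $\mu_*$ separates both pairs. This forces $P_{\mu_*}(h)=P_{\mu_*}(h')=1$. Hence $h$ and $h'$ cannot have prefixes $gx$ and $gx'$ with distinct percepts $x,x'$.

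We may therefore let $\nu$ emit $x$ at $g$ whenever $gx$ is a prefix of a relevant history, and emit $x^0$ if there is no such $x$. Every relevant $h$ has $P_\nu(h)=1$.

Let $\pi,\rho$ be as in the statement, and let $J$ be the set of prefix-minimal agent histories with $P_\nu(h)=0$. No member of $J$ is relevant, and none extends another. For $B\subseteq J$, let $\pi_B$ follow $\rho$ at extensions of members of $B$, and follow $\pi$ elsewhere. These are agents of $\mathscr G$, with $\pi_\emptyset=\pi$ and $\pi_J=\rho$. They satisfy the hypothesis of Lemma 3, with $f_h$ supported on the extensions of $h$.

Fix an environment $\mu$ of $\mathscr H$. For $h\in J$, irrelevance gives $(\pi_{\{h\}})^*\equiv\pi^*$, so $V^{\pi_{\{h\}}}_{\mu_*}=V^\pi_{\mu_*}$. Lemma 3 now gives $V^\rho_{\mu_*}=V^\pi_{\mu_*}$. By Faithfulness, $V^{\rho^*}_\mu=V^{\pi^*}_\mu$. ∎

A single deterministic environment sees only part of an agent, as observed in [1, Lemma 2]. This gives the first half of the next result.

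**Proposition 3.** If there is a lossless transformation from $\mathscr G$ to $\mathscr H$, then (E) and (C) hold.

*Proof.* For each percept $x$ of $\mathscr G$, choose deterministic agents $\pi_x,\rho_x$ which differ exactly at the history $\langle x\rangle$. They are inequivalent by (2).

If (E) fails, take $\nu$ from Theorem 2 and let $x$ differ from its first percept. Then $\pi_x^*\equiv\rho_x^*$, contradicting losslessness.

Let $\kappa=\max(|\mathcal E_{\mathscr H}|,\aleph_0)$. There are at most $\kappa$ tests $T(g,1,0)$ in $\mathscr H$. The image of each has countably many possible first percepts. If (C) fails, some $x$ is a possible first percept of none of these images. Then none of the images separates $\pi_x$ from $\rho_x$. By Faithfulness, (1) and (2), we again get $\pi_x^*\equiv\rho_x^*$. ∎

We turn to two-sided transformations.

**Lemma 5.** Every two-sided transformation from $\mathscr G$ to $\mathscr H$ induces a return embedding $\varphi$ such that
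$$V^\pi_{\mu_*}=\varphi\big(V^{\pi^*}_\mu\big)\quad\text{whenever }V^{\pi^*}_\mu\in S_{\mathscr H}.\tag{7}$$

*Proof.* For $s\in S_{\mathscr H}$, Faithfulness shows that all agents of $\mathscr G$ have the same value in $\mathrm{Pay}(s)_*$. Call it $\varphi(s)$. Deterministic agents attain it, so it lies in $S_{\mathscr G}$. Two-sidedness makes $\varphi$ strictly increasing. If $V^{\pi^*}_\mu=s$, then $\mu$ and $\mathrm{Pay}(s)$ tie for $\pi^*$. Their images therefore tie for $\pi$, which is (7). ∎

Mixtures will force an affine return embedding to exist. This resembles the uniqueness of expected utility up to affine maps [7]. Here, however, the return set may be discrete, and the agent map is not assumed to preserve mixtures. We use the following lemma.

**Lemma 6.** Let $S\subseteq\mathbb R$ contain $0$ and $1$ and be closed under addition. Let $\psi:S\to\mathbb R$ be strictly increasing, and let $b\ge0$ and $d\ge1$ be integers. Suppose that for all $s,t\in S$, the sequence
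$$\psi\big(s+(b+kd)t\big),\qquad k\in\mathbb N,$$
is an arithmetic progression. Then $t\mapsto\psi(b+mt)$ is affine on $S$, where $m=(b+1)d$.

*Proof.* Put $\chi(s)=\psi(b+s)$. Taking $t=1$ gives $\chi(s+kd)=\chi(s)+k\delta(s)$, with $\delta(s)>0$. Given $s,s'\in S$, choose $j\in\mathbb N$ with $s<s'+jd$. Then $\chi(s+kd)<\chi(s'+(j+k)d)$ for all $k$, so $\delta(s)\le\delta(s')$. By symmetry, $\delta$ is constant. Write $\delta=\gamma d$ and $e(s)=\chi(s)-\gamma s$, so that $e(s+d)=e(s)$.

For $s,s'\in S$ and $j\in\mathbb Z$, we have
$$s'-s+jd\ge0\quad\Longrightarrow\quad e(s)-e(s')\le\gamma(s'-s+jd).\tag{8}$$
To see this, write $j=j_2-j_1$ with $j_1,j_2\in\mathbb N$, and use $\chi(s+j_1d)\le\chi(s'+j_2d)$. We can always choose $j$ with $0\le s'-s+jd<d$, so $e$ is bounded.

Fix $t\in S$, and apply the hypothesis with $s=b+(d-1)bt$. It says that $\chi(ndt)$, for integers $n\ge b$, is an arithmetic progression. Hence $e(ndt)$ is a bounded arithmetic progression. So $e(ndt)=e(mt)$ for all $n\ge b$.

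For each $\varepsilon>0$, there are integers $n\ge b$ and $j$ with $0\le nt-j<\varepsilon$. There are also such integers with $0\le j-nt<\varepsilon$. For rational $t$, clear the denominator; for irrational $t$, use the density of the fractional parts of $nt$. Applying (8) to $0$ and $ndt$ in the two orders gives $|e(mt)-e(0)|\le\gamma d\varepsilon$. Thus $\chi(mt)=e(0)+\gamma mt$. ∎

**Proposition 4.** Suppose $\mathscr G$ has stochastic agents, and $\varphi$ is induced by a two-sided transformation from $\mathscr G$ to $\mathscr H$. Then there are $s_1\in S_{\mathscr H}$ and an integer $m\ge1$ such that $\varphi'(t)=\varphi(s_1+mt)$ is an affine return embedding. If $\varphi$ is cofinal, so is $\varphi'$.

*Proof.* Write $S=S_{\mathscr H}$. By Nontriviality 1 and (2), choose $\pi,\rho$ and $h\in I_{\mathscr H}$ with $P^{\pi^*}(h)<P^{\rho^*}(h)$. Let $\sigma$ be the even mixture of $\pi$ and $\rho$. Faithfulness for $T(h,1,0)$, together with (6), puts $P^{\sigma^*}(h)$ strictly between these two numbers. All three are rational, so we can write
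$$P^{\pi^*}(h)=\frac bN,\qquad P^{\sigma^*}(h)=\frac cN,\qquad P^{\rho^*}(h)=\frac aN,$$
with integers $0\le b<c<a\le N$.

Put $\psi(s)=\varphi(R(h)+s)$. For $s,t\in S$, the three images have values in $S$ in both $T(h,s+Nt,s)$ and $T(h,s,s+Nt)$. By (1), (6) and (7),
$$\psi(s+bt)+\psi(s+at)=2\psi(s+ct),\tag{9}$$
$$\psi\big(s+(N-b)t\big)+\psi\big(s+(N-a)t\big)=2\psi\big(s+(N-c)t\big).\tag{10}$$
Take $(s,t)=(N-a,1)$ in (9) and $(s,t)=(b,1)$ in (10). The left sides agree. Since $\psi$ is injective, $N-a+c=N+b-c$. So $c-b=a-c$; call this number $d$.

Replacing $s$ by $s+kdt$ in (9) now gives the hypothesis of Lemma 6. The first assertion follows, with $s_1=R(h)+b$.

Finally, if $t\in R(g)+S$, then $s_1+mt=t+\big(s_1+(m-1)t\big)$ also lies in $R(g)+S$. So cofinality passes from $\varphi$ to $\varphi'$. ∎

**Proposition 5.** Let $\varphi$ be induced by a lossless two-sided transformation from $\mathscr G$ to $\mathscr H$.

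1. If $\mathscr G$ has deterministic environments, then $\varphi$ is cofinal.
2. If $\mathscr H$ has stochastic environments, then $S_{\mathscr H}\subseteq S_{\mathscr G}$.

*Proof.* (1) Let $h$ be a history of $\mathscr G$. By appending $x^0$ if necessary, we may assume it is an agent history. Choose deterministic agents $\pi,\rho$ with $P^\pi(h)=P^\rho(h)=1$ which differ exactly at $h$. They are inequivalent. By losslessness, there is $g\in I_{\mathscr H}$ with $P^{\pi^*}(g)\ne P^{\rho^*}(g)$. Write $P^{\pi^*}(g)=k/N$, with integers $k\ge0$ and $N\ge1$.

For $s\in S_{\mathscr H}$, the test $\mu=T(g,s+N,s)$ separates $\pi^*$ from $\rho^*$, and $V^{\pi^*}_\mu=R(g)+k+s$. So the deterministic environment $\mu_*$ separates $\pi$ from $\rho$, and its interaction with $\pi$ must pass through $h$. The rewards after $h$ form a convergent series, whose sum lies in $S_{\mathscr G}$. By (7),
$$\varphi(R(g)+k+s)\in R(h)+S_{\mathscr G}.$$
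Extending $g$ by $k$ rounds with percept $x^1$ gives the history required for cofinality.

(2) By Proposition 3, $\mathscr G$ also has stochastic environments. By Lemma 1, we need only exclude the case $S_{\mathscr H}=\mathbb R$ and $S_{\mathscr G}=[0,\infty)$. In that case, (7) holds for all $\pi$ and $\mu$, and $\beta=\inf\varphi$ is finite.

For $i,j\in\{0,1\}$, let $\pi_{ij}$ answer the first percept with $y^i$ if that percept is $x^0$, and with $y^j$ otherwise. Afterwards it plays $y^0$. These four agents are pairwise inequivalent, and
$$P^{\pi_{00}}+P^{\pi_{11}}=P^{\pi_{01}}+P^{\pi_{10}}.$$
Their values in any environment satisfy the same identity.

By losslessness and Lemma 4, some finite sum $L$ takes four distinct values $\ell_{ij}=L(\pi_{ij}^*)$. Let $\ell$ be the largest. Since $\mathscr H$ has a negative reward, Lemma 2 realizes $t(L-\ell)$ as a value function for every $t>0$. By (7),
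$$\varphi\big(t(\ell_{00}-\ell)\big)+\varphi\big(t(\ell_{11}-\ell)\big)=\varphi\big(t(\ell_{01}-\ell)\big)+\varphi\big(t(\ell_{10}-\ell)\big).$$
As $t\to\infty$, one side tends to $\varphi(0)+\beta$ and the other to $2\beta$. Hence $\varphi(0)=\beta\le\varphi(-1)$, contradicting strict monotonicity. ∎

*Proof of Theorem 1.* Sufficiency is Proposition 1. Necessity in Part 1 is Proposition 2, and Proposition 3 adds what is needed for Part 2. Part 3 follows from Proposition 2, Lemma 5 and Proposition 4.

For Part 4, conditions (A), (E) and (C) follow from Part 2. Suppose $\mathscr H$ has stochastic environments. Then so does $\mathscr G$, so cofinality is not required, and the inclusion in Proposition 5(2) is an affine return embedding. Suppose instead that $\mathscr H$ has deterministic environments. Take $\varphi$ from Lemma 5. It is cofinal when this is required, by Proposition 5(1). If $\mathscr G$ has stochastic agents, replace it by the affine embedding of Proposition 4, which retains cofinality. ∎

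## 5 Summary and conclusion

We have determined when one standard RL framework can be transformed into another, with no common signature assumed and with arbitrary real rewards (Theorem 1). Under the definition of Alexander and Pedersen, the only obstruction is that stochastic agents cannot be transformed into deterministic ones. This gives three more transformations than their main theorem allows. Each transformation for those three pairs depends only on how an agent behaves in one deterministic environment (Theorem 2).

Their conclusion that the four frameworks are different holds once transformations must be lossless. In that sense, Figure 1 describes all standard frameworks with countably many percepts: the choices of actions, percepts and rewards make no further difference. Rewards begin to matter when rankings of environments must also be preserved, and Corollaries 1 and 2 answer the questions of [3] about them.

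Our lossless transformations encode an agent's behavior. They do not preserve the way it learns, and we make no claim that they are computable. Classifications under such requirements, or for frameworks restricted to Markov environments, remain to be found.

## References

1. Alexander, S.A.: Intelligence via ultrafilters: structural properties of some intelligence comparators of deterministic Legg-Hutter agents. Journal of Artificial General Intelligence 10(1), 24–45 (2019)
2. Alexander, S.A., Hutter, M.: Reward-punishment symmetric universal intelligence. In: Conference on Artificial General Intelligence (2021)
3. Alexander, S.A., Pedersen, A.P.: Representation and invariance in reinforcement learning. arXiv:2112.07752
4. Alexander, S.A., Quarel, D., Du, L., Hutter, M.: Universal agent mixtures and the geometry of intelligence. In: AISTATS, PMLR 206 (2023). arXiv:2302.06083
5. Garrabrant, S., Herrmann, D.A., Lopez-Wild, J.: Cartesian frames. arXiv:2109.10996 (2021)
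6. Majeed, S.J., Hutter, M.: Exact reduction of huge action spaces in general reinforcement learning. arXiv:2012.10200 (2020)
7. von Neumann, J., Morgenstern, O.: Theory of Games and Economic Behavior, 2nd edn. Princeton University Press (1947)
8. Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Operations Research 63(5), 1026–1043 (2015)
9. von Stengel, B.: Efficient computation of behavior strategies. Games and Economic Behavior 14(2), 220–246 (1996)
10. Subramani, R., et al.: On the expressivity of objective-specification formalisms in reinforcement learning. arXiv:2310.11840 (2023)
11. Swartz, C.: Multiplier Convergent Series. World Scientific (2009)
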